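# Lifting Any Johnson-Lindenstrauss Transform to a Subspace Embedding, and a Lower Bound for Bounded-Coefficient Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that oblivious subspace embeddings reduce, as a black box, to embeddings of one vector. Let $\delta\le 1/3$, and take any distribution of matrices that preserves the squared norm of each fixed vector up to $1\pm\epsilon$ with failure probability $(\delta/d)^{20}$. Hash the coordinates into $\lceil d/\log(d/\delta)\rceil$ buckets, and apply an independent sample to each bucket. We prove that the result embeds any fixed $d$-dimensional subspace with distortion $O(\epsilon)$ and failure probability $\delta$. Thus every Johnson-Lindenstrauss transform of optimal dimension gives a subspace embedding with the same column sparsity and the optimal $O((d+\log(1/\delta))/\epsilon^2)$ rows. The usual black-box reduction needs a failure probability exponentially small in $d$. Our proof rests on a matrix concentration inequality with no logarithmic factor, for summands that satisfy conditional tail bounds on fixed vectors.

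We also prove a lower bound for linear circuits with bounded coefficients, of any depth. An embedding of $\mathbb R^n$ with at most $2n/3$ rows, distortion $1/2$ and $\delta\le1/24$ needs size $\Omega(d\log\log\min\{d,\log(d/\delta)\})$. This is superlinear when $n=O(d)$. The same argument shows that the *unitary* discrete Fourier transform needs size $\Omega(n\log\log n)$ in this model.

## 1 Introduction

A distribution over $m\times n$ matrices $\Pi$ is a $(d,\epsilon,\delta)$-*oblivious subspace embedding* (OSE) if every $d$-dimensional subspace $S\subseteq\mathbb R^n$ satisfies

$$P\Big[\max_{x\in S,\ \|x\|=1}\big|\|\Pi x\|^2-1\big|>\epsilon\Big]\le\delta .$$

We call a $(1,\epsilon,\eta)$-OSE an $(\epsilon,\eta)$-*JL distribution*. The aim is to reach the optimal row count $O((d+\log(1/\delta))/\epsilon^2)$ with a matrix that is cheap to apply.

The two notions have been linked since [Sar06]. A union bound over a net turns a JL distribution with $\eta=\delta e^{-\Theta(d)}$ into an OSE. This gives the right number of rows, but so small a failure probability is expensive. Applied to the sparse matrices of [KN14], it gives about $d/\epsilon$ nonzeros per column.

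Cheaper embeddings have therefore been analyzed one construction at a time. For sparse sign matrices, [NN13] used the moment method and conjectured that $O(\log(d/\delta)/\epsilon)$ nonzeros per column suffice at the optimal row count. Cohen [Coh16] used the Golden-Thompson inequality to obtain, for any $B>2$,

$$m=O\big(Bd\log(d/\delta)/\epsilon^2\big),\qquad s=O\big(\log_B(d/\delta)/\epsilon\big),$$

where $s$ is the column sparsity. He attributed the extra logarithm in $m$ to the matrix Chernoff method. Later work approached the conjecture through Gaussian comparison [CDDR24, CDD25, Tro26], and Heidary [Hei26] proved it for the SparseStack distribution. Each of these arguments uses the particular distribution of the entries.

Our starting point is a feature of Cohen's parameters. His sparsity is what his theorem gives for *one* vector at failure probability $\delta/d$, and his row count is $d$ times the corresponding one-vector row count. These are the parameters of $d$ separate JL transforms that share the coordinates between them. This suggests that the structure of the entries might be irrelevant.

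In this paper we show that it is, and that $d/\log(d/\delta)$ transforms are enough. Let $\delta\le1/3$ and $k=\log(d/\delta)$. Hash the coordinates into $\lceil d/k\rceil$ buckets, and apply to each bucket an independent sample of **any** $(\epsilon,e^{-20k})$-JL distribution. Theorem 4.2 states that the result is a $(d,O(\epsilon),\delta)$-OSE. If the JL distribution has $O(k/\epsilon^2)$ rows, the OSE has the optimal row count. It inherits the column sparsity, and its running time is the sum of the times for the buckets. The theorem also holds with stable rank in place of dimension.

The construction itself is not new. Clarkson and Woodruff [CW13] used it, with sparse JL matrices in the buckets, under the name *generalized sparse embedding*, and obtained a row count quadratic in $d$. Block-structured sketches are also studied in [SDR20, Blo26]. What we add is an analysis that loses only constant factors and assumes only the JL property.

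As an illustration, Cohen's theorem for $d=1$ now implies the tradeoff between rows and sparsity that he proposed for all $d$, without the extra logarithm (corollary 4.1). The resulting matrix is block diagonal up to a column permutation. It therefore says nothing about the particular distributions of [NN13, Hei26].

The reduction leaves the cost of a JL transform with failure probability $e^{-\Theta(k)}$. Could some transform cost only a constant per coordinate? The lower bounds of [NN14, HRT26] concern a single sparse matrix, so they do not apply to products of sparse matrices or to FFT-like algorithms. We consider all linear circuits with bounded coefficients. For distortion $1/2$, $\delta\le1/24$ and $m\le 2n/3$, theorem 4.4 gives size $\Omega(d\log\log\min\{d,k\})$. This rules out linear size when $n=O(d)$. It does not match the known upper bounds, and it says nothing new when $n$ is much larger than $d$.

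The same argument applies to the Fourier transform. Morgenstern [Mor73] proved an $\Omega(n\log n)$ bound in this model for the unnormalized transform, using its large determinant. Ailon [Ail13, Ail16] pointed out that this gives nothing for the unitary transform, and proved lower bounds for it when the computation is in place and stays well conditioned. Corollary 4.2 gives $\Omega(n\log\log n)$ with no restriction on depth, memory or conditioning. To our knowledge it is the first superlinear bound for the unitary transform in Morgenstern's model.

## 2 Background

Logarithms are natural, and constants are not optimized. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order.

We define a *lifted embedding with $g$ buckets* as follows. Choose $h:[n]\to[g]$ uniformly at random. Given $h$, draw independent matrices $\Gamma_1,\dots,\Gamma_g$ with $m_0$ rows each, where $\Gamma_j$ comes from a JL distribution on the coordinates in $h^{-1}(j)$. The vector $\Pi x$ is the concatenation of the vectors $\Gamma_j\,x|_{h^{-1}(j)}$. Thus $\Pi$ has $gm_0$ rows, and each of its columns is a column of one $\Gamma_j$ padded with zeros.

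If the columns of $U$ are an orthonormal basis of a subspace, the distortion on that subspace is $\|U^T(\Pi^T\Pi-I)U\|$. Let $U_j$ consist of the rows of $U$ in bucket $j$. Then

$$U^T(\Pi^T\Pi-I)U=\sum_{j=1}^g U_j^T(\Gamma_j^T\Gamma_j-I)U_j,\qquad \sum_{j=1}^g U_j^TU_j=U^TU.\tag{1}$$

For $k\ge1$ and a positive semidefinite matrix $M$, put

$$|M|_k=\max\big(\|M\|,\ \operatorname{tr}M/k\big).$$

This quantity is homogeneous, subadditive and monotone in the Loewner order. It also satisfies $|Y^TY|_k=|YY^T|_k$.

A *bounded-coefficient circuit* over $\mathbb R$ or $\mathbb C$ is a sequence of nodes. The first $n$ nodes are the inputs. Each later node is a gate that computes $\alpha v+\beta w$, where $v,w$ are earlier nodes and $|\alpha|,|\beta|\le2$. The circuit computes $\Pi$ if each coordinate of $\Pi x$ is the value of some node. Its *size* is the total number of nodes. Any other constant in place of 2 changes the size by only a constant factor.

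## 3 Our Approach

We first describe why the matrix Chernoff method falls short, and then what replaces it. The proofs are in the next section.

With $g\approx d/k$ buckets, each $U_j$ has squared Frobenius norm $O(k)$. It behaves like a subspace of dimension $O(k)$, so a JL failure probability of $e^{-\Theta(k)}$ bounds each summand in (1) by $O(\epsilon)$. The natural next step is the matrix Bernstein inequality [Tro12]. However, a bound of $O(\epsilon)$ on the summands contributes a term of order $\epsilon\log d$ to that inequality. In addition, the summands of an arbitrary JL distribution need not be centered.

We do not use cancellation between the summands at all. Call them $A_j$. For a *fixed* unit vector $y$, the JL property gives $|y^TA_jy|\le\epsilon\|U_jy\|^2$ for every $j$, and these bounds add up to $\epsilon$. The only difficulty is that the top eigenvector of the sum depends on the $A_j$.

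We therefore work with $y=(I-\tau\sum_jA_j)^{-1}x$, for a fixed $x$ and a small $\tau$. Deleting $A_j$ from this formula gives a vector that is independent of $A_j$. If the resolvent is bounded on bucket $j$, the deletion changes $U_jy$ by only a small relative amount. So $y$ behaves like a fixed vector for all the summands at once, and this forces $\|y\|\le2\|x\|$. That in turn bounds the resolvent on each bucket, with a better constant than we assumed. We add the summands one at a time. Each addition loses at most a factor 2, and the improvement recovers it.

Leave-one-out resolvent estimates that improve themselves are standard in the study of local laws [ESY09]. Tracking a resolvent while adding summands follows the barrier method [BSS12, SV13]. To pass from vectors to buckets we use a Gaussian test vector. This serves the purpose of the stable rank argument of [CNW16], and resembles the Gaussian smoothing in [Oli16].

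For the lower bound, the determinant of the computed map is of no use. We use the determinant of the system of gate equations, which is 1. As in Lück's approximation theorem [Lüc94], it follows that the system has few small singular values. Away from those, its inverse is close to a low-degree polynomial, and so is local, as in [DMS84]. This produces many sparse vectors that $\Pi$ nearly annihilates. A random coordinate subspace is then likely to contain one of them.

## 4 Proof of main results

We prove the concentration inequality, then the reduction, and then the lower bound. One auxiliary inequality is proved in appendix A. Throughout, $\gamma$ is a standard Gaussian vector independent of everything else.

**Lemma 4.1.** *Let $k\ge1$, let $M$ be symmetric, and let $V\succeq0$. Suppose that*

$$P\big[|\gamma^TM\gamma|>\gamma^TV\gamma\big]\le e^{-6k}.$$

*Then $\|M\|\le50|V|_k$. If also $M\succeq0$, then $|M|_k\le50|V|_k$.*

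Until the end of theorem 4.1, fix $k\ge1$ and deterministic matrices $V_1,\dots,V_g\succeq0$ with

$$\sum_jV_j\preceq I,\qquad \operatorname{tr}V_j\le k\quad\text{for all }j.\tag{2}$$

In particular $|V_j|_k\le1$. Let $A_1,\dots,A_g$ be random symmetric matrices. Assume that for each $j$, almost surely,

$$P\big[\,|x^TA_jx|>x^TV_jx\ \big|\ (A_i)_{i\ne j}\big]\le\eta\quad\text{for all }x.\tag{3}$$

Say that $A_j$ *respects* a matrix $W$ if $\|W^TA_jW\|\le50\,|W^TV_jW|_k$.

**Lemma 4.2.** *If $W$ is a function of $(A_i)_{i\ne j}$, then $A_j$ fails to respect $W$ with probability at most $e^{6k}\eta$.*

*Proof.* Let $f=P_\gamma\big[|\gamma^TW^TA_jW\gamma|>\gamma^TW^TV_jW\gamma\big]$. Applying (3) with $x=W\gamma$ gives $\mathrm Ef\le\eta$. By Markov's inequality, $f\le e^{-6k}$ except with probability $e^{6k}\eta$. Now apply lemma 4.1. □

Set $\tau=1/(2\cdot10^6)$. For a symmetric $S$, define $G(S)=(I-\tau S)^{-1}$ if $I-\tau S\succ0$, and $G(S)=0$ otherwise. Let $H(S)=G(S)^{1/2}$. Call $S$ *$K$-tame* if $I-\tau S\succ0$ and

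$$|V_i^{1/2}G(S)V_i^{1/2}|_k\le K\quad\text{for every }i\le g.$$

The left side also equals $|H(S)V_iH(S)|_k$.

Write $S_t=\sum_{j\le t}A_j$, and $S_{t,j}=S_t-A_j$ for $j\le t$. Given $t$ and a vector $x$, define for $j\le t$

$$y_j=G(S_{t,j})x,\qquad \nu_j=\big(y_j^TV_jy_j+\|x\|^2/g\big)^{1/2},\qquad W_j=\big[\,H(S_{t,j}),\ y_j/\nu_j\,\big].$$

Here $W_j$ is $H(S_{t,j})$ with one column appended, which we take to be zero when $x=0$. Call $x$ *good at time $t$* if $A_j$ respects $W_j$ for every $j\le t$. Since $W_j$ does not depend on $A_j$, lemma 4.2 shows that a fixed $x$ is good except with probability $ge^{6k}\eta$.

The next lemma is the self-improving step. It is deterministic.

**Lemma 4.3.** *Let $t\ge1$. Suppose that $S_{t,j}$ is 400-tame for every $j\le t$, and that $x$ is good at time $t$. Then*

- *$I-\tau S_t\succ0$;*
- *$G(S_{t,j})\preceq2G(S_t)$ for every $j\le t$;*
- *$x^TG(S_t)x\le2\|x\|^2$.*

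*Proof.* Fix $j\le t$, and write $H=H(S_{t,j})$ and $M=HA_jH$. The appended column of $V_j^{1/2}W_j$ has norm at most 1, so

$$|W_j^TV_jW_j|_k=|V_j^{1/2}W_jW_j^TV_j^{1/2}|_k\le400+1.$$

Hence $\|W_j^TA_jW_j\|\le\Lambda:=50\cdot401$. Note that $\tau\Lambda\le1/80$. Reading off two blocks of $W_j^TA_jW_j$ gives

$$\|M\|\le\Lambda,\qquad \|HA_jy_j\|\le\Lambda\nu_j .$$

Since $I-\tau S_t=H^{-1}(I-\tau M)H^{-1}$, this matrix is positive definite, and

$$G(S_t)=H(I-\tau M)^{-1}H\succeq\tfrac12H^2 .$$

This proves the first two claims.

For the third, assume $x\ne0$ and let $y=G(S_t)x$. The formula for $G(S_t)$ gives

$$y=y_j+Hw,\qquad w=\tau(I-\tau M)^{-1}HA_jy_j,\qquad \|w\|\le2\tau\Lambda\nu_j\le\nu_j/40 .$$

Thus $y$ is $W_j$ applied to the vector $(w,\nu_j)$, and

$$|y^TA_jy|\le\Lambda(\|w\|^2+\nu_j^2)\le2\Lambda\nu_j^2 .$$

Tameness gives $\|V_j^{1/2}H\|\le20$, so $\|V_j^{1/2}(y-y_j)\|\le\nu_j/2$. By the triangle inequality,

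$$\nu_j\le\big(y^TV_jy+\|x\|^2/g\big)^{1/2}+\nu_j/2 .$$

Combining the last two displays,

$$|y^TA_jy|\le8\Lambda\big(y^TV_jy+\|x\|^2/g\big).$$

The vector $y$ is the same for every $j$. Summing over $j\le t$ and using (2), we get $\tau|y^TS_ty|\le\frac1{10}(\|y\|^2+\|x\|^2)$. Therefore

$$\|x\|\|y\|\ge x^Ty=y^T(I-\tau S_t)y\ge\tfrac9{10}\|y\|^2-\tfrac1{10}\|x\|^2 .$$

This forces $\|y\|\le2\|x\|$, and so $x^Ty\le2\|x\|^2$. □

We can now prove the concentration inequality. The summands may have any rank and any mean, and the dimension of the matrices does not appear.

**Theorem 4.1.** *Under assumptions (2) and (3),*

$$P\Big[\Big\|\sum_jA_j\Big\|\ge2\cdot10^6\Big]\le4g^3e^{12k}\eta .$$

*Proof.* The assumptions also hold for the matrices $-A_j$. So it suffices to show that $I-\tau S_g\succ0$ except with probability $2g^3e^{12k}\eta$. Consider two events.

(a) For all $j<t\le g$, the matrix $A_t$ respects $H(S_{t-1,j})$.

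(b) For all $t,i\le g$, we have $P_\gamma\big[V_i^{1/2}\gamma\text{ is not good at time }t\big]\le e^{-6k}$.

By lemma 4.2, (a) fails with probability at most $g^2e^{6k}\eta$. Each probability in (b) has expectation at most $ge^{6k}\eta$. By Markov's inequality and a union bound, (b) fails with probability at most $g^3e^{12k}\eta$.

Assume that both events hold. We show by induction on $t$ that

$$S_t\text{ is 100-tame, and }S_{t,j}\text{ is 200-tame for every }j\le t.$$

For $t=0$ this follows from $|V_i|_k\le1$. Suppose it holds for $t-1$.

Let $j<t$ and $H=H(S_{t-1,j})$. By (a), $\tau\|HA_tH\|\le\tau\cdot50\cdot200\le1/2$. Hence

$$I-\tau S_{t,j}=H^{-1}(I-\tau HA_tH)H^{-1}\succeq\tfrac12H^{-2},$$

so $S_{t,j}$ is 400-tame. The matrix $S_{t,t}=S_{t-1}$ is 400-tame as well.

Good vectors exist by (b), so lemma 4.3 applies and gives $I-\tau S_t\succ0$. For each $i$, it also gives

$$\gamma^TV_i^{1/2}G(S_t)V_i^{1/2}\gamma\le\gamma^T(2V_i)\gamma$$

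outside a set of Gaussian measure at most $e^{-6k}$. By the second part of lemma 4.1, $S_t$ is 100-tame. Finally, $G(S_{t,j})\preceq2G(S_t)$ shows that every $S_{t,j}$ is 200-tame. This completes the induction, and the case $t=g$ proves the theorem. □

The reduction follows directly.

**Theorem 4.2.** *Let $d\ge1$ be an integer, $\epsilon>0$, $0<\delta\le1/3$ and $k=\log(d/\delta)$. Let $\Pi$ be a lifted embedding with $g=\lceil d/k\rceil$ buckets, each using an $(\epsilon,e^{-20k})$-JL distribution. Then every matrix $U$ with $n$ rows, $\|U\|\le1$ and $\|U\|_F^2\le d$ satisfies*

$$P\big[\|U^T(\Pi^T\Pi-I)U\|>10^7\epsilon\big]\le\delta .$$

*In particular, $\Pi$ is a $(d,10^7\epsilon,\delta)$-OSE.*

*Proof.* We have $k\ge1$ and $g\le d\le e^k$. The quantity $\|U_j\|_F^2$ is a sum of independent variables in $[0,1]$, one for each row of $U$, and its mean is at most $d/g\le k$. Hence $\mathrm E\exp(\|U_j\|_F^2)\le e^{(e-1)k}$. Except with probability $ge^{-3k}$, every bucket therefore has $\|U_j\|_F^2\le5k$.

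Condition on such an $h$, and set

$$V_j=\tfrac15U_j^TU_j,\qquad A_j=\tfrac1{5\epsilon}U_j^T(\Gamma_j^T\Gamma_j-I)U_j .$$

Then (2) holds. The $A_j$ are independent, and $|x^TA_jx|>x^TV_jx$ says exactly that $\Gamma_j$ fails on the vector $U_jx$. So (3) holds with $\eta=e^{-20k}$. By theorem 4.1 and (1), the total failure probability is at most

$$ge^{-3k}+4g^3e^{-8k}\le e^{-2k}+4e^{-5k}\le e^{-k}\le\delta .\qquad\square$$

The JL failure probability cannot be much larger than this. Suppose that each $\Gamma_j$ is zero with probability $\eta$. With constant probability, a coordinate subspace of dimension $d$ meets at least half of the buckets. It is then embedded with distortion at least 1 with probability $\Omega(\min\{1,g\eta\})$.

To illustrate the theorem, we use two published JL distributions. Let $\epsilon,\eta<1/2$.

- For any $B>2$, there is one with $O(B\log(1/\eta)/\epsilon^2)$ rows and $O(\lceil\log_B(1/\eta)\rceil/\epsilon)$ nonzeros per column. This is [Coh16, theorem 4.2] with $d=1$.
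- There is one with $m_0=O(\log(1/\eta)/\epsilon^2)$ rows that takes $O(n_0\log m_0)$ operations on inputs of length $n_0\ge m_0^3$ [AL09].

**Corollary 4.1.** *Let $\epsilon<1/2$, $\delta\le1/3$, $B>2$ and $k=\log(d/\delta)$. There are $(d,\epsilon,\delta)$-OSEs with each of the following sets of parameters:*

1. *$O(B(d+\log(1/\delta))/\epsilon^2)$ rows and $O(\lceil\log_B(d/\delta)\rceil/\epsilon)$ nonzeros per column;*
2. *$O((d+\log(1/\delta))/\epsilon^2)$ rows and $O(n\log(k/\epsilon)+d\cdot\mathrm{poly}(k/\epsilon))$ operations per vector.*

*Proof.* Apply theorem 4.2 to the two distributions, with distortion $\epsilon/10^7$. For the row counts, use $gk\le d+k\le2d+\log(1/\delta)$. In the second case, pad each bucket to length at least $m_0^3$. □

We turn to the lower bound. Its main step shows that a small circuit for a map of bounded norm has many sparse approximate null vectors.

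**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\Pi$ be a real or complex $m\times n$ matrix with $m\le2n/3$ and $\|\Pi\|\le K$, where $K\ge1$. Suppose that $\Pi$ is computed by a bounded-coefficient circuit of size $L$, and let*

$$b=\exp\exp(CK^2L/n).$$

*Then there are at least $n/b$ nonzero vectors $z$ that have pairwise disjoint supports, each of size at most $b$, and satisfy $\|\Pi z\|\le\|z\|/2$.*

*Proof.* We give the real case. In the complex case, replace transposes by adjoints.

*The gate equations.* Give each node a chain of copy gates, one for each time it is used as an operand or an output. Now every node feeds at most two gates, and the outputs are distinct nodes. The new size $N$ satisfies $n\le N\le4L$.

Let $W$ be the strictly lower triangular $N\times N$ matrix of gate coefficients, and let $D=I-W$. Then $\det D=1$, and $D$ has at most three nonzeros in each row and column. The absolute row and column sums of $W$ are at most 4, so $\|D\|\le5$.

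Let $E$ be the $N\times n$ inclusion of the inputs, let $R$ be the $m\times N$ selection of the outputs, and let $Q=I-EE^T$. Then $\Pi=RD^{-1}E$ and $E^TD=E^T$. For any $v\in\mathbb R^N$ we have $Dv=EE^Tv+QDv$, and so

$$\Pi E^Tv=Rv-RD^{-1}QDv.\tag{4}$$

Define $T$ by $\log T=2000K^2N/n$, so that $T\ge1000K$. Suppose that $r$ singular values of $D$ are below $1/T$. Then $1=\det D\le5^NT^{-r}$, which gives

$$r\le n/(1000K^2).$$

There is thus a subspace $\mathcal V\subseteq\mathbb R^N$ of codimension $r$ on which $\|D^{-1}w\|\le T\|w\|$.

*An approximate projection onto the kernel.* Define

$$M=EE^T+T^{-2}I+T^4(D^TQD+R^TR),\qquad \Phi=E^TM^{-1}E.$$

For $a\in\mathbb R^n$, let $v=M^{-1}Ea$ and $x=E^Tv=\Phi a$. Then $v^TMv=a^Tx$. The first term of $M$ gives $\|x\|^2\le a^Tx$, so $0\preceq\Phi\preceq I$. The last term gives

$$\|QDv\|\le T^{-2}\|a\|,\qquad \|Rv\|\le T^{-2}\|a\| .$$

The condition $QDv\in\mathcal V$ holds for all $a$ in a subspace of codimension at most $r$. On that subspace, (4) gives $\|\Pi\Phi a\|\le2\|a\|/T$. On its orthogonal complement we use $\|\Pi\Phi\|\le K$. Hence

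$$\|\Pi\Phi\|_F^2\le4n/T^2+K^2r\le 4n/T^2+n/1000.\tag{5}$$

Next, consider the vectors $x\in\ker\Pi$ with $Ex\in\mathcal V$. They form a subspace of dimension at least $n/3-r$. For such an $x$, the vector $v=D^{-1}Ex$ satisfies

$$E^Tv=x,\qquad QDv=0,\qquad Rv=0,\qquad \|v\|\le T\|x\| .$$

So $v^TMv\le2\|x\|^2$. By Cauchy-Schwarz,

$$\|x\|^4=(v^TEx)^2\le(v^TMv)(x^T\Phi x),$$

and therefore $x^T\Phi x\ge\|x\|^2/2$. Thus $\Phi$ has at least $n/3-r$ eigenvalues that are at least $1/2$, and

$$\|\Phi\|_F^2\ge(n/3-r)/4\ge0.083\,n.\tag{6}$$

*Locality.* The spectrum of $M$ lies in $[T^{-2},\lambda]$, where $\lambda=28T^4$. Let $\ell=\lceil T^7\rceil$, and define

$$\tilde\Phi=E^T\Big(\frac1\lambda\sum_{i<\ell}(I-M/\lambda)^i\Big)E .$$

Then $0\preceq\tilde\Phi\preceq\Phi$, and

$$\|\Phi-\tilde\Phi\|\le T^2\exp\big(-\ell/(28T^6)\big)\le1/T .$$

Each row of $M$ has at most 9 nonzeros, including the diagonal one. So each row and column of $\tilde\Phi$ has at most $9^\ell$ nonzeros.

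By (5), (6) and $T\ge1000K$, we have $\|\Pi\tilde\Phi\|_F\le\sqrt n/20$ and $\|\tilde\Phi\|_F\ge\sqrt n/4$. The columns $z_i$ of $\tilde\Phi$ therefore satisfy

$$\sum_i\big(\|z_i\|^2-4\|\Pi z_i\|^2\big)\ge n/16-n/100\ge n/20 .$$

Each term is at most 1, so at least $n/20$ columns have $\|\Pi z_i\|<\|z_i\|/2$. The support of a column meets the supports of at most $81^\ell$ columns. A greedy choice gives at least $n/(20\cdot81^\ell)$ of these columns with disjoint supports. Finally, $20\cdot81^\ell\le b$ when $C$ is large enough. □

**Theorem 4.4.** *Let $m\le2n/3$, $d\le n$ and $\delta\le1/24$. Suppose that every matrix in the support of a $(d,1/2,\delta)$-OSE of $m\times n$ matrices has a bounded-coefficient circuit of size at most $L$. Then, with $\kappa=\min\{d,\log(d/\delta)\}$ and $\kappa\ge3$,*

$$L=\Omega(d\log\log\kappa).$$

*Proof.* We first bound $\|\Pi\|$. Let $u$ be a top right singular vector of $\Pi$, and let $P_S$ be the projection onto a uniformly random $d$-dimensional subspace. Then $\|\Pi P_S\|\ge\|\Pi\|\,\|P_Su\|$. The variable $\|P_Su\|^2$ has mean $d/n$ and second moment

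$$\frac{d(d+2)}{n(n+2)}\le3(d/n)^2 .$$

By the Paley-Zygmund inequality, it is at least $d/(2n)$ with probability at least $1/12$. So any $\Pi$ with $\|\Pi\|^2>3n/d$ fails on $S$ with probability at least $1/12$. It follows that $\|\Pi\|^2\le3n/d$ with probability at least $1-12\delta\ge1/2$.

For such a $\Pi$, theorem 4.3 applies with $b=\exp\exp(3CL/d)$. Suppose that $b\le d/2$. Form a set $J$ by including each coordinate independently with probability $\theta=d/(4n)$. The supports given by theorem 4.3 are disjoint, so $J$ contains one of them with probability at least

$$1-(1-\theta^b)^{n/b}\ge\tfrac12\min\{1,\theta^bn/b\}.$$

Condition on which of the supports is the first to be contained in $J$. Every coordinate outside that support still lies in $J$ with probability at most $\theta$. By Markov's inequality, $|J|\le b+d/2\le d$ with conditional probability at least $1/2$. In that case $\Pi$ fails on the coordinate subspace spanned by $J$, which has dimension at most $d$.

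The distribution of $J$ does not depend on $\Pi$. Hence

$$\delta\ge\tfrac18\min\{1,\theta^bn/b\}.$$

Since $\delta<1/8$, this gives

$$\log(d/\delta)\le b\log(4n/d)+\log(8b)\le2b^2,$$

where the last step uses $L\ge n\ge d$.

We have shown that either $b>d/2$ or $2b^2\ge\log(d/\delta)$. In both cases $b\ge\sqrt\kappa/2$. Taking logarithms twice, and using $L\ge d$ for bounded $\kappa$, proves the claim. □

**Corollary 4.2.** *Let $F$ be an $n\times n$ unitary matrix whose entries have modulus $1/\sqrt n$, such as the unitary Fourier or Walsh-Hadamard matrix. Every bounded-coefficient circuit for $F$ has size $\Omega(n\log\log n)$.*

*Proof.* Form $\Pi$ by keeping each row of $F$ independently with probability $1/2$. Each entry of $\Pi^*\Pi-I/2$ is a sum of $n$ terms of modulus $1/(2n)$ with independent random signs. By Hoeffding's inequality, for large $n$ some choice of at most $2n/3$ rows makes all these entries $O(\sqrt{\log n/n})$.

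For that choice, every nonzero $z$ with at most $n^{1/3}$ nonzeros satisfies

$$\|\Pi z\|^2\ge\Big(\tfrac12-O\big(n^{1/3}\sqrt{\log n/n}\big)\Big)\|z\|^2>\tfrac14\|z\|^2 .$$

A circuit of size $L$ for $F$ also computes $\Pi$, and $\|\Pi\|\le1$. Theorem 4.3 therefore gives $\exp\exp(CL/n)>n^{1/3}$. □

## A Auxiliary inequalities

It remains to prove lemma 4.1. The idea is that a Gaussian vector has a component of size $\sqrt k$ in any given direction with probability $e^{-O(k)}$, whatever the dimension.

**Lemma 4.1.** *Let $k\ge1$, let $M$ be symmetric, and let $V\succeq0$. Suppose that*

$$P\big[|\gamma^TM\gamma|>\gamma^TV\gamma\big]\le e^{-6k}.$$

*Then $\|M\|\le50|V|_k$. If also $M\succeq0$, then $|M|_k\le50|V|_k$.*

*Proof.* Divide both matrices by an arbitrary number larger than $|V|_k$. It then suffices to assume $\|V\|\le1$ and $\operatorname{tr}V\le k$, and to prove the two bounds with right side 50.

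Suppose that $M$ has a unit eigenvector $u$ with eigenvalue $\mu$, where $|\mu|>50$. Write $\gamma=\xi u+\gamma'$, where $\gamma'\perp u$ and $\xi$ is a standard Gaussian independent of $\gamma'$. Since $\mathrm E\,\gamma'^TV\gamma'\le k$, we have $\gamma'^TV\gamma'\le4k$ with probability at least $3/4$. Fix such a $\gamma'$. For $|\xi|\le3\sqrt k$,

$$\gamma^TV\gamma\le(3\sqrt k+2\sqrt k)^2=25k,\qquad \gamma^TM\gamma=\mu\xi^2+\gamma'^TM\gamma' .$$

The values of $\xi^2$ on the intervals $[0,\sqrt k]$ and $[2\sqrt k,3\sqrt k]$ differ by at least $3k$. So on the whole of at least one of these intervals,

$$|\gamma^TM\gamma|\ge\tfrac32k|\mu|>25k .$$

Each interval has Gaussian measure at least $e^{-9k/2}/\sqrt{2\pi}$. The probability in the hypothesis is therefore at least

$$\frac{3}{4\sqrt{2\pi}}\,e^{-9k/2}>e^{-6k},$$

which is a contradiction. Hence $\|M\|\le50$.

Now let $M\succeq0$, and suppose that $\operatorname{tr}M>50k$. We have

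$$\mathrm E(\gamma^TM\gamma)^2=(\operatorname{tr}M)^2+2\operatorname{tr}(M^2)\le3(\operatorname{tr}M)^2 .$$

By the Paley-Zygmund inequality, $\gamma^TM\gamma>25k$ with probability at least $1/12$. By Markov's inequality, $\gamma^TV\gamma>25k$ with probability at most $1/25$. Since $1/12-1/25>e^{-6}\ge e^{-6k}$, this is again a contradiction. □
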